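\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tb}{\overline{\theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Entrainment in sparse random networks]
{Entrainment of phase-oscillators in sparse random directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Katriel's criterion for stable synchronization requires a connection matrix with constant row sums. We take an $n\times n$ matrix with entries $O(1/n)$ which satisfies the criterion with a uniform margin, and dilute its directed connections at random to mean degree $\gamma\log n$. The row sums then differ by amounts of order one. We find a value of $\gamma$ above which there is a stable entrained oscillation, and a value below which a solution started near synchrony, independently of the network, has oscillators that slip forever. Both statements hold with high probability. We give conditions under which the two values coincide. For the Kuramoto--Sakaguchi model with lag $0<\alpha<\pi/2$ the threshold is $\gamma=1/(1-\sin\alpha+\sin\alpha\log\sin\alpha)$.
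\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ phase-oscillators coupled through a real matrix $A=(a_{ij})$:
\begin{equation}\label{sys}
\theta_i'=g_i^A(\theta):=S\Big(\theta_i,\sum_{j=1}^n a_{ij}f(\theta_i,\theta_j)\Big),\qquad 1\le i\le n.
\end{equation}
Here $S(\phi,y)$ and $f(\phi,\psi)$ are $C^2$ functions, $2\pi$-periodic in $\phi$ and $\psi$. We write $r_i=\sum_j a_{ij}$ for the row sums. An \textbf{entrained oscillation} is a solution with $\theta_i(t+T_1)=\theta_i(t)+2\pi$ for all $i,t$ and some $T_1>0$. We call it \textbf{stable} if its $n-1$ nontrivial characteristic multipliers lie inside the unit circle, and \textbf{unstable} if one lies outside. These properties imply, respectively, asymptotic stability with asymptotic phase and Liapunov instability.

Fix a number $c$ such that $S(\theta,cf(\theta,\theta))>0$ for all $\theta$. Let $\tb$ solve $\tb'=S(\tb,cf(\tb,\tb))$ with $\tb(0)=0$, define $T$ by $\tb(T)=2\pi$, and put
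$$\chi=\int_0^{2\pi}\frac{S_y(\theta,cf(\theta,\theta))\,f_\psi(\theta,\theta)}{S(\theta,cf(\theta,\theta))}\,d\theta .$$
Suppose that all row sums of a matrix $C$ equal $c$, and let $\lambda_1=c,\lambda_2,\dots,\lambda_n$ be its eigenvalues. For $A=C$ there is a \textbf{synchronized oscillation} $\theta_i=\tb$. Katriel \cite[Theorem 3]{kat} proved that it is stable if $\chi(\operatorname{Re}\lambda_k-c)<0$ for all $k\ge2$, and unstable if one of these numbers is positive.

Our aim is to remove the assumption of constant row sums. It fails when the connections are drawn independently, and then there is usually no synchronized oscillation. A heuristic argument in \cite[Section 2, remark (vi)]{kat} suggests that a dense random network has a nearby entrained oscillation with the same stability. We treat networks so sparse that the row sums are not even approximately constant, and we find where entrainment breaks down.

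Our random networks are defined by three assumptions, in which $L,\beta,\gamma_0>0$ are fixed and $n\to\infty$.

\smallskip
\noindent (H1) $C=C^{(n)}$ has all row sums equal to $c$, and $|c_{ij}|\le L/n$. Its entries may have either sign, and it need not be symmetric.

\noindent (H2) $\chi(\operatorname{Re}\lambda_k-c)\le-\beta$ for $2\le k\le n$.

\noindent (H3) The connection matrix is $\widehat C=(c_{ij}X_{ij}/p)$, where the $X_{ij}$ are independent Bernoulli variables of mean $p=p(n)$, and $d:=np\ge\gamma_0\log n$.
\smallskip

We write ``w.h.p.'' for ``with probability tending to $1$''. The main results, Theorems \ref{lock} and \ref{entr}, say that near synchrony the fate of oscillator $i$ is decided w.h.p., for all time, by the scalar equation
\begin{equation}\label{forced}
\phi'=S\big(\phi,\,r f(\phi,\tb(t))\big)
\end{equation}
with $r=r_i$, however far $r_i$ is from $c$. In particular, (H2) still yields a stable entrained oscillation as long as the row sums stay in a compact set of values for which (\ref{forced}) has a hyperbolic attracting solution locked to $\tb$. In Section \ref{thr} we deduce bounds on the critical value of $d/\log n$, and give conditions under which they match. Section \ref{det} contains preliminary estimates, and a perturbative theorem which includes that of \cite{kat}.

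\section{Stability of an entrained oscillation}\label{det}

We denote by $\|\cdot\|$ the Euclidean and operator norms, by $\|\cdot\|_\infty$ the maximum norm of a vector, and by $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm. Absolute values of vectors and matrices, and inequalities between them, are taken entrywise. The mean of the entries of $u$ is $\av u$. Put $\one=(1,\dots,1)^\top$, $\Pi=\one\one^\top/n$, $Q=\Id-\Pi$ and $V=\one^\perp$. Below, $\rho>0$ is a small parameter. The letter $K$ denotes constants depending only on $S,f,c,L,\beta,\gamma_0$, and never on $n$ or $\rho$.

Replace each phase $\theta$ by $2\pi\tb^{-1}(\theta)/T$, and $t$ by $2\pi t/T$. This preserves the form of (\ref{sys}) and (\ref{forced}), the connection matrix and $\chi$. The change of phase is bi-Lipschitz and commutes with translation by $2\pi$. In the proofs of Theorems \ref{pert}--\ref{entr} we may therefore assume
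$$S(s,cf(s,s))=1,\qquad \tb(t)=t,\qquad T=2\pi .$$
Let $b(s)=S_y(s,cf(s,s))f_\psi(s,s)$. Then $\int_0^{2\pi}b=\chi$, and differentiation of the first identity gives $S_\phi+cS_yf_\phi=-cb$ along $\tb$.

In this section $C$ is any matrix with row sums $c$ and $\|C\|_{\HS}\le L$. Call $A$ \textbf{admissible} if the row and column sums of $|A|$ are at most $L$, and
$$\|A-C\|\le\rho^2,\qquad \max_i|r_i-c|\le\rho^2 .$$
Note that then $\|\,|A|\,\|\le L$. With $S_\phi,S_y$ evaluated at the arguments of $g_i^A$, we have
\begin{equation}\label{jac}
\frac{\partial g_i^A}{\partial\theta_k}
=\delta_{ik}\Big(S_\phi+S_y\sum_j a_{ij}f_\phi(\theta_i,\theta_j)\Big)+a_{ik}S_yf_\psi(\theta_i,\theta_k).
\end{equation}
So if $A$ is admissible and $\theta=s\one+u$ with $\|u\|_\infty\le\rho$, then
$$|g_i^A-1|\le K\rho,\qquad |Dg^A-b(s)(A-c)|\le K\rho(\Id+|A|).$$
In this region we can use the mean phase $s=\av\theta$ as time. The deviation $u\in V$ obeys the $2\pi$-periodic equation
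\begin{equation}\label{red}
\frac{du}{ds}=F^A(s,u):=\frac{Qg^A(s\one+u)}{\av{g^A(s\one+u)}} .
\end{equation}
We regard $F^A$ as defined on the whole cube $\|u\|_\infty\le\rho$ in $\Real^n$. Its derivative is
$$D_uF^A=\frac{Q\,Dg^A}{\av{g^A}}-\frac{(Qg^A)(\one^\top Dg^A)}{n\av{g^A}^2}.$$
The entries of the last term are $O(\rho/n)$, and those of $\Pi Dg^A$ are $O(1/n)$. Also $|g_i^A(s\one)-1|\le K|r_i-c|$. Hence
\begin{gather}
\|D_uF^A-b(s)Q(C-c)\|\le K\rho,\label{F1}\\
|D_uF^A+cb(s)\Id|\le K(\rho\,\Id+|A|+\Pi),\label{F2}\\
\|F^A(s,0)\|\le K\sqrt n\,\|A-C\|,\qquad \|F^A(s,0)\|_\infty\le K\rho^2.\label{F3}
\end{gather}

The operator $C_V=QC|_V$ has eigenvalues $\lambda_2,\dots,\lambda_n$. To turn information on eigenvalues into estimates independent of $n$, we use a classical inequality of Carleman type (see \cite{gil}). If $z$ is at distance at least $\eta$ from the spectrum of a matrix $G$, then
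\begin{equation}\label{res}
\|(z-G)^{-1}\|\le\frac1\eta\sum_{k\ge0}\frac{(\|G\|_{\HS}/\eta)^k}{\sqrt{k!}} .
\end{equation}
Indeed, write $G=\Delta+U$ in Schur form, with $\Delta$ diagonal and $U$ strictly upper triangular, and let $H=(z-\Delta)^{-1}U$. If $h_i(k)$ is the squared norm of row $i$ of $H^k$, then $h_i(k)\le h_i(1)\sum_{j>i}h_j(k-1)$ by the Cauchy--Schwarz inequality. Thus $\|H^k\|^2\le\|H\|_{\HS}^{2k}/k!$, and (\ref{res}) follows from $(z-G)^{-1}=\sum_k H^k(z-\Delta)^{-1}$.

Assume (H2). Apply Cauchy's formula on the boundary of $\{\operatorname{Re}z\le-\beta/2,\ |z|\le K\}$. By (\ref{res}) it gives $\|e^{t\chi(C_V-c)}\|\le Ke^{-\beta t/2}$ for $t\ge0$. Since $\int_\sigma^sb=\chi(s-\sigma)/2\pi+O(1)$, we get
\begin{equation}\label{prop}
\Big\|\exp\Big((C_V-c)\int_\sigma^s b\Big)\Big\|\le Ke^{-2\beta'(s-\sigma)},\qquad s\ge\sigma,\quad \beta'=\frac\beta{8\pi}.
\end{equation}
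An entrained oscillation in our region is a $2\pi$-periodic solution of (\ref{red}). Its nontrivial multipliers are the eigenvalues of the monodromy $M$ of the linearization of (\ref{red}). By (\ref{F1}), (\ref{prop}) and Gronwall's inequality, they lie inside the unit circle when $\rho$ is small.

Assume instead that $\chi(\operatorname{Re}\lambda_k-c)\ge\beta$ for some $k\ge2$. By (\ref{F1}), $\|M-M_0\|\le K\rho$, where
$$M_0=e^{\chi(C_V-c)}=e^{-c\chi}\Id+G,\qquad\|G\|_{\HS}\le K .$$
At most $K$ eigenvalues of $M_0$ are farther than $(e^\beta-1)/8$ from $e^{-c\chi}$. So some circle about $0$, of radius in $(1,e^\beta)$, is at distance at least $1/K$ from the spectrum of $M_0$. By (\ref{res}), for small $\rho$ no matrix on the segment from $M_0$ to $M$ has an eigenvalue on this circle. As $M_0$ has an eigenvalue outside it, so does $M$. We have proved:

\begin{theorem}\label{pert}
Given $L,\beta>0$ there is $\eta>0$, independent of $n\ge2$, with the following property. Let $C$ have row sums $c$ and $\|C\|_{\HS}\le L$. Let $|A|$ have row and column sums at most $L$, and let $\|A-C\|\le\eta$ and $\max_i|r_i-c|\le\eta$. Then every entrained oscillation of (\ref{sys}) with $\max_{i,j,t}|\theta_i(t)-\theta_j(t)|\le\eta$ is

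\noindent (i) stable if $\chi(\operatorname{Re}\lambda_k-c)\le-\beta$ for all $k\ge2$;

\noindent (ii) unstable if $\chi(\operatorname{Re}\lambda_k-c)\ge\beta$ for some $k\ge2$.
\end{theorem}

The case $A=C$ is Katriel's theorem. Theorem \ref{pert} is close in spirit to the work of Bramburger, Holzer and Williams \cite{bhw} on the persistence of steady states, and of their stability, from graphons to large networks. That work assumes uniform convergence of the degrees, just as Theorem \ref{pert} assumes that all $r_i$ are near $c$. We now drop this assumption.

\section{Locking and slipping in a random network}\label{rand}

From now on (H1)--(H3) hold, $r_i$ denotes the $i$-th row sum of $\widehat C$, and $\kappa=d^{-1/2}$. We first fix a small $\rho$ and then take $n$ large, so terms $o(1)$ may depend on $\rho$.

Since $\sum|\lambda_k|^2\le\|C\|_{\HS}^2\le L^2$, some $\lambda_k$ with $k\ge2$ is $O(n^{-1/2})$. Letting $n\to\infty$ in (H2), we find
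\begin{equation}\label{cchi}
c\chi\ge\beta,\qquad\text{so that}\qquad e^{-c\int_\sigma^sb}\le Ke^{-2\beta'(s-\sigma)}\quad(s\ge\sigma).
\end{equation}

\subsection{The forced oscillator}
Let $\phi$ solve (\ref{forced}) with $\phi(0)=x$, and put
$$P_r(x)=\phi(T)-2\pi,\qquad D(r,x)=P_r(x)-x .$$
The map $P_r$ is increasing and $D$ is $2\pi$-periodic in $x$. A zero of $D(r,\cdot)$ at which $D_x<0$ will be called a \textbf{sink}. Define the open sets
\begin{align*}
\cH&=\{r: D(r,\cdot)\text{ has a sink}\},\\
\cL&=\{r: D(r,\cdot)\text{ takes both signs}\},\\
\cN&=\{r: D(r,\cdot)\text{ has no zero}\}.
\end{align*}
Clearly $\cH\subset\cL$ and $\cL\cap\cN=\emptyset$. We have $c\in\cH$, because $P_c(0)=0$ and $P_c'(0)=e^{-c\chi}<1$.

\subsection{Properties of the random graph}
Let $Z=(X_{ij}/d)$, so that $|\widehat C|\le LZ$. Let
$$B=\{i:|r_i-c|>\rho^2\}$$
be the set of \emph{atypical} oscillators, and $\one_B$ its indicator vector. There are constants $\nu\in(0,1/4]$ and $m$, depending on $\rho$ but not on $n$, such that the following hold w.h.p.

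\smallskip
\noindent (G1) The row and column sums of $Z$ are at most $K$. Consequently each row of $Z$ has Euclidean norm at most $K\kappa$.

\noindent (G2) $\|Z-\Pi\|\le K\kappa$ and $\|\widehat C-C\|\le K\kappa$.

\noindent (G3) $|B|\le n^{1-2\nu}$, and $B=\emptyset$ if $d\ge(\log n)^2$.

\noindent (G4) Let $\ell_0=\lfloor\nu\log n/(2\log d)\rfloor$. For each $i$, at most $m$ indices $j\in B$ satisfy $(Z^k)_{ij}>0$ for some $k\le\ell_0$.
\smallskip

Property (G1) follows from Chernoff's bound. For (G2) we use the following consequence of \cite[Corollary 3.12 and Remark 3.13]{bvh}, applied to the symmetric dilation. If an $n\times n$ matrix has independent centered entries bounded by $\sigma_*$, and the variances in each row and column sum to at most $\sigma^2$, then w.h.p.\ its norm is $O(\sigma+\sigma_*\sqrt{\log n})$. In our two cases $\sigma\le K\kappa$ and $\sigma_*\le K/d$.

By Bernstein's inequality $\Prob(i\in B)\le2e^{-\rho^4d/K}$, which is at most $n^{-4\nu}$ for a suitable $\nu$. Markov's inequality gives (G3).

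For (G4), reveal the rows of $X$ one at a time, in breadth-first order from $i$. Given the past, each new row belongs to an atypical oscillator with probability at most $n^{-4\nu}$. Take $m=\lceil1/\nu\rceil$. The probability of meeting $m$ such rows among the first $\lfloor n^\nu\rfloor$ is at most $n^{-3\nu m}\le n^{-3}$. Under (G1) there are at most $(2Kd)^{\ell_0}\le d^{2\ell_0}\le n^\nu$ indices within $\ell_0$ steps of $i$. A union bound over $i$ proves (G4).

\subsection{A regularized network}
Let $A$ be obtained from $\widehat C$ by replacing the rows indexed by $B$ with the corresponding rows of $C$. Let $A^{(i)}$ be obtained by replacing row $i$ as well. Then $A^{(i)}$ is independent of row $i$ of $X$. By (G1) and (G2), all these matrices are within $K\kappa$ of $C$ in norm, and their absolute values are at most $L(Z+\Pi)$. They are therefore admissible, with $L$ replaced by a larger constant $K$.

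Let $\widetilde u$ be the vector obtained by truncating each entry of $u$ to $[-\rho,\rho]$, and put $N^A(s,u)=F^A(s,u)-b(s)Q(C-c)u$. The equation
\begin{equation}\label{clip}
u'=b(s)(C_V-c)u+N^A(s,\widetilde u),\qquad u\in V,
\end{equation}
agrees with (\ref{red}) when $\|u\|_\infty\le\rho$. By (\ref{F1}) its last term is globally Lipschitz with constant $K\rho$. Suppose that $u$ solves (\ref{clip}), and that $v$ solves it with an added forcing $e(s)\in V$. For small $\rho$, (\ref{prop}) and Gronwall's inequality give
\begin{equation}\label{contr}
\|v(s)-u(s)\|\le Ke^{-\beta'(s-s_0)}\|v(s_0)-u(s_0)\|+K\sup_{[s_0,s]}\|e\| .
\end{equation}
The same holds for each $A^{(i)}$.

Put $q_0=\lceil\rho^{-2}\rceil$ and $\delta=\rho^2e^{-q_0}$. Fix a nonrandom $\theta^0\in\Real^n$ with $\max_{i,j}|\theta_i^0-\theta_j^0|\le\delta$. Let $u$ solve (\ref{clip}) with $u(s_0)=Q\theta^0$, where $s_0=\av{\theta^0}$. Let $u^{(i)}$ be the corresponding solution for $A^{(i)}$. If $A^{(i)}$ is not admissible we set $u^{(i)}=0$, so that $u^{(i)}$ is always defined and is independent of row $i$ of $X$.

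Comparing with the zero function in (\ref{contr}) and using (\ref{F3}), we obtain
\begin{equation}\label{l2}
\|u(s)\|,\ \|u^{(i)}(s)\|\le K\sqrt n\,\big(\delta e^{-\beta'(s-s_0)}+\kappa\big).
\end{equation}
The fields $g^A$ and $g^{A^{(i)}}$ differ in one coordinate only, so $\|F^A-F^{A^{(i)}}\|\le K$ on the cube. By (\ref{contr}), $\|u-u^{(i)}\|\le K$. Together with (G1) this gives
\begin{equation}\label{loo}
(Z|\widetilde u(s)|)_i\le(Z|\widetilde u^{(i)}(s)|)_i+K\kappa .
\end{equation}

If $x\in[0,1]^n$ is fixed and $q\ge1$, then $\mathbb E\exp(q\sum_jX_{ij}x_j)\le\exp(de^q\av x)$. Hence
$$\Prob\Big((Zx)_i>e^q\av x+\frac5{\gamma_0q}\Big)\le n^{-5}.$$
By independence we may apply this to $x=|\widetilde u^{(i)}(s)|$. Take a union bound over $i$, over integers $1\le q\le n$, and over $s=s_0+k/n$ with $0\le k\le n^2$. By (\ref{l2}) and (\ref{loo}), w.h.p.
\begin{equation}\label{input}
\|Z|\widetilde u(s)|\|_\infty\le KE_q(s),\qquad E_q(s):=e^q\big(\delta e^{-\beta'(s-s_0)}+\kappa\big)+\frac1q,
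\end{equation}
for all these $q$ and $s$.

We claim that (\ref{input}) then holds for all $s\ge s_0$. By (G1), a change of $u$ of norm at most $K$ changes the left side by at most $K\kappa$. Since $\|u'\|\le K\sqrt n$, this covers $s_0\le s\le s_0+n$. Next, $u(\cdot+2\pi)$ also solves (\ref{clip}), so $\|u(s+2\pi)-u(s)\|\le K\sqrt n\,e^{-\beta'(s-s_0)}$. Summing, we see that each later value of $u$ is within distance $1$ of a value taken in $[s_0+n-2\pi,s_0+n]$, where $\delta e^{-\beta'(s-s_0)}\le\kappa$. This proves the claim.

By (H1) the entries of $Q(C-c)+c\,\Id$ are $O(1/n)$. So (\ref{F2}) and (\ref{F3}) show that each coordinate of (\ref{clip}) satisfies
$$|u_i'+cb(s)u_i|\le K\big(\rho^2+(Z|\widetilde u|)_i+\av{|u|}\big)\le K\rho^2 .$$
In the last step we used (\ref{l2}), (\ref{input}) and $E_{q_0}\le3\rho^2$. By (\ref{cchi}), for small $\rho$,
\begin{equation}\label{sup}
\|u(s)\|_\infty\le K\rho^2\le\rho/2\qquad(s\ge s_0).
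\end{equation}
Thus $\widetilde u=u$, and $u$ solves (\ref{red}).

\subsection{The influence of the atypical oscillators}\label{atyp}
Let $\theta(t)$ solve the true system $\theta'=g^{\widehat C}(\theta)$, with $\theta_j(0)=\theta_j^0$ for $j\notin B$. The values $\theta_j(0)$ for $j\in B$ are arbitrary, and may depend on the network. The atypical oscillators need not stay near the others. We show that, whatever they do, their effect on every other oscillator remains small forever.

Define $\vartheta_j=\theta_j$ for $j\notin B$. For $j\in B$ define auxiliary phases by $\vartheta_j'=g_j^A(\vartheta)$, $\vartheta_j(0)=\theta_j^0$. Then
\begin{equation}\label{virt}
\vartheta'=g^A(\vartheta)+e,\qquad|e|\le KZ\one_B ,
\end{equation}
where $e_j=g_j^{\widehat C}(\theta)-g_j^{\widehat C}(\vartheta)$ for $j\notin B$, and $e_j=0$ for $j\in B$. Put $s=\av\vartheta$, $v=Q\vartheta$ and $w=v-u(s)$. We claim that for all time
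\begin{equation}\label{w}
\|w\|\le Kn^{1/2-\nu},\qquad\|w\|_\infty=o(1).
\end{equation}
If $B=\emptyset$ then $w=0$. By (G3) we may therefore assume $d<(\log n)^2$.

Work on the maximal time interval on which $\|v\|_\infty\le\rho$. Since $\av{|e|}\le Kn^{-\nu}$, we have $1/2\le ds/dt\le2$ there, and
$$\frac{dv}{ds}=F^A(s,v)+\widetilde e,\qquad\widetilde e\in V,\quad|\widetilde e|\le K(Z\one_B+n^{-\nu}\one).$$
The first bound in (\ref{w}) follows on this interval from (\ref{contr}) and (G3). It implies $\av{|w|}\le Kn^{-\nu}$. Now use (\ref{F2}) and (\ref{cchi}) in each coordinate, absorbing the term $K\rho|w_j|$ into the decay rate. We get
$$|w(s)|\le K\int_{s_0}^se^{-\beta'(s-\sigma)}\big(Z|w(\sigma)|+Z\one_B+n^{-\nu}\one\big)\,d\sigma .$$
Let $Y_k=\sup_s\|Z^k|w(s)|\|_\infty$. Multiplying by $Z^k$ gives
$$Y_k\le K\big(Y_{k+1}+\|Z^{k+1}\one_B\|_\infty+K^kn^{-\nu}\big).$$
Iterate this $\ell=\lceil\log n/\log d\rceil$ times. After enlarging $K$,
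\begin{equation}\label{iter}
Y_0\le K^\ell Y_\ell+\sum_{k=1}^\ell K^k\big(\|Z^k\one_B\|_\infty+n^{-\nu}\big).
\end{equation}
We lose a constant factor at each step, but $\ell=o(\log n)$, so the total loss is only $K^\ell=n^{o(1)}$.

The identity $Z^k=(Z-\Pi)^k+\sum_{j<k}Z^j\Pi(Z-\Pi)^{k-1-j}$, with (G1) and (G2), shows that each row of $Z^k$ has Euclidean norm at most $K^k(\kappa^k+n^{-1/2})$. Since $\kappa^\ell\le n^{-1/2}$, the bound on $\|w\|$ gives $Y_\ell\le n^{-\nu+o(1)}$. By (G4) and the Cauchy--Schwarz inequality,
$$\|Z^k\one_B\|_\infty\le\sqrt m\,K^k(\kappa^k+n^{-1/2}),\qquad1\le k\le\ell_0 .$$
We have $\kappa^{\ell_0}\le\sqrt d\,n^{-\nu/4}$. So for $\ell_0<k\le\ell$, (G1) gives
$$\|Z^k\one_B\|_\infty\le K^{k-\ell_0}\|Z^{\ell_0}\one_B\|_\infty\le n^{-\nu/4+o(1)} .$$
Substitution in (\ref{iter}) yields $Y_0\le K\sqrt m\,\kappa+n^{-\nu/4+o(1)}=o(1)$. In view of (\ref{sup}), $\|v\|_\infty$ never reaches $\rho$. The interval is thus infinite, and (\ref{w}) is proved.

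\subsection{Reduction to the forced oscillator}
For every $i$, atypical or not,
$$\Big|\sum_j\widehat c_{ij}f(\theta_i,\theta_j)-r_if(\theta_i,s)\Big|\le K(Z|v|+Z\one_B)_i ,$$
and $\|Z\one_B\|_\infty\le m/d$ by (G3) and (G4). From (\ref{virt}) we also have $|ds/dt-1|\le K(\kappa+\|v\|/\sqrt n+n^{-\nu})$. Combining (\ref{l2}), (\ref{input}) and (\ref{w}), we find that for all $s\ge s_0$ and all integers $1\le q\le n$,
\begin{equation}\label{main}
\Big|\frac{ds}{dt}-1\Big|+\max_i\Big|\frac{d\theta_i}{ds}-S\big(\theta_i,r_if(\theta_i,s)\big)\Big|\le KE_q(s)+o(1).
\end{equation}
The right side is less than any given $\varepsilon$ if we take first $q$, and then $s-s_0$ and $n$, large enough.

Let $x_k$ be the value of $\theta_i-s$ at $s=2\pi k$. By (\ref{main}), $|x_{k+1}-P_{r_i}(x_k)|\le K\varepsilon$ for large $k$.

On a compact subset of $\cL$ we have $\max_xD\ge\eta$ and $\min_xD\le-\eta$ for some $\eta>0$. Let $r_i$ lie in this subset and let $K\varepsilon<\eta$. If $D(r_i,x)\ge\eta$ and $x_k\ge x$, then $x_{k+1}\ge P_{r_i}(x)-K\varepsilon>x$. Such points $x$ recur with period $2\pi$, so $(x_k)$ is bounded below. In the same way it is bounded above.

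On a compact subset of $\cN$ we have $|D|\ge\eta$ for some $\eta>0$. If $r_i$ lies in this subset and $K\varepsilon<\eta/2$, then $x_k$ eventually moves in one direction by at least $\eta/2$ per step. Writing $\tau$ for $s$, we obtain:

\begin{theorem}\label{lock}
Assume (H1)--(H3). There is $\delta>0$, independent of $n$, with the following property. For each $n$ fix a nonrandom initial state with $\max_{i,j}|\theta_i(0)-\theta_j(0)|\le\delta$. Fix $\varepsilon>0$ and compact sets $R_1\subset\cL$, $R_2\subset\cN$. Then w.h.p.\ there is an increasing function $\tau(t)$ such that, with $\Theta=\tb\circ\tau$:

\noindent (i) For all $i$ and all $t\ge t_\varepsilon$, where $t_\varepsilon$ does not depend on $n$,
$$|\tau'-1|\le\varepsilon,\qquad|\theta_i'-S(\theta_i,r_if(\theta_i,\Theta))|\le\varepsilon .$$

\noindent (ii) Every oscillator with $r_i\in R_1$ is \textbf{locked}: $\sup_{t\ge0}|\theta_i(t)-\Theta(t)|<\infty$.

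\noindent (iii) Every oscillator with $r_i\in R_2$ \textbf{slips}: $\liminf_{t\to\infty}|\theta_i(t)-\Theta(t)|/t>0$.
\end{theorem}

Some remarks on this theorem and its antecedents:

\noindent (i) The exceptional event depends on the initial state, but the bound on its probability does not. Random initial states independent of $X$ are therefore allowed. We make no claim about states chosen after seeing the network.

\noindent (ii) Ko and Ermentrout \cite{ko} found, by a self-consistency argument and simulations, that unequal coupling strengths can split identical oscillators into locked and drifting groups. Theorem \ref{lock} makes this picture rigorous for our networks.

\noindent (iii) Pereira, van Strien and Tanzi \cite{pst} proved a degree-dependent reduction for the hubs of networks of expanding maps, also using a truncated system. Their reduction holds for exponentially long times. Nagpal, Nair, Strogatz and Parise \cite{nnsp} approximate every oscillator by a continuum limit on bounded time intervals, when $d/\log n\to\infty$. Here every oscillator is followed for infinite time, at any positive value of $d/\log n$.

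\noindent (iv) The comparison of $u$ with $u^{(i)}$ is the leave-one-out method, which is used for iterative algorithms in \cite{zb,mwcc}.

\section{Existence of a stable entrained oscillation}

Fix a compact set $R\subset\cH$. For each $r\in R$ choose a sink $x_r$, and let $\phi_r$ be the solution of (\ref{forced}) with $\phi_r(0)=x_r$. Let $a_r(s)$ be the $\phi$-derivative of the right side of (\ref{forced}) along $\phi_r$. Sinks persist under small changes of $r$. So by compactness we can make the choice in such a way that $x_r$ is bounded, and that for some $\beta_1,K_1,\varepsilon_1>0$ the following hold for all $r\in R$.

\smallskip
\noindent (a) $\int_0^{2\pi}a_r\le-\beta_1$.

\noindent (b) Let $\varepsilon\le\varepsilon_1$. If $|d\phi/ds-S(\phi,rf(\phi,s))|\le\varepsilon$ and $(s,\phi)$ starts within $\varepsilon$ of $(0,x_r)$, then $|\phi(s)-\phi_r(s)|\le K_1\varepsilon$ for all large $s$.
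\smallskip

Let $\cH_0\subset\cH$ be the set of $r$ for which the iterates $P_r^k(0)$ converge to a sink. It is open and contains $c$. If $R\subset\cH_0$ we take $x_r$ to be that sink. The orbit of $0$ then reaches a contracting neighborhood of $x_r$ in a number of steps which is bounded on $R$. So in this case (b) also holds with the starting point $(0,0)$.

Apply Section \ref{rand} with $\rho$ small depending on $R$. Take $\theta^0=0$, and $\theta_j(0)=x_{r_j}$ for $j\in B$. If $R\subset\cH_0$ we may instead take $\theta(0)=\theta^0$, for any given $\theta^0$ with $\|\theta^0\|_\infty\le\delta/2$. Suppose that all $r_i\in R$, and put $z_j=\theta_j-s$ for $j\in B$. The right side of (\ref{main}) with $q=q_0$ is at most $K\rho^2$ from the start. By (b), (\ref{sup}) and (\ref{w}), the pair $(v,z)$ eventually remains in the tube
$$\|v\|_\infty\le\rho,\qquad|s+z_j-\phi_{r_j}(s)|\le\rho\quad(j\in B).$$
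This tube is convex for each $s$ and $2\pi$-periodic in $s$. Write $G=g^A(\vartheta)+e$. In the tube, $(v,z)$ satisfies the closed $2\pi$-periodic system
\begin{equation}\label{ext}
\frac{dv}{ds}=\frac{QG}{\av G},\qquad\frac{dz_j}{ds}=\frac{g_j^{\widehat C}(\theta)}{\av G}-1\quad(j\in B).
\end{equation}

We estimate its Jacobian using (\ref{jac}). Let $J$ be the coordinate projection onto $B$. By (G2) and (G3), both $\|ZJ\|$ and $\|JZ\|$ are at most $K\kappa+n^{-\nu}$. There are three points to note.

\noindent (i) The derivative of $e$ with respect to $\vartheta$ and $(\theta_j)_{j\in B}$ has norm at most $K(\|Z\one_B\|_\infty+\|ZJ\|)=o(1)$. Indeed, its columns indexed by $B$ are dominated by those of $KZ$, and its other columns by those of $K\|Z\one_B\|_\infty(\Id+Z)$. Since also $\|e\|_\infty=o(1)$, the derivative of $QG/\av G$ differs from that of $F^A(s,v)$ by $o(1)$.

\noindent (ii) For $j\in B$, the bracket in (\ref{jac}) for $g_j^{\widehat C}$ equals $a_{r_j}(s)+O(\rho)+o(1)$. The remaining terms of these rows are dominated by $KJZ$, and so have norm $o(1)$.

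\noindent (iii) We have $\av G=1+O(\rho)$, and the gradient of $\av G$ has norm at most $K/\sqrt n$. Differentiating the denominator in the equations for $z$ therefore contributes at most $K\sqrt{|B|/n}=o(1)$.

With (\ref{F1}), it follows that the Jacobian of (\ref{ext}) is within $K\rho$ of
$$b(s)(C_V-c)\ \oplus\ \operatorname{diag}\big(a_{r_j}(s)\big)_{j\in B}.$$
By (\ref{prop}) and (a), the propagator of this matrix decays exponentially, with constants independent of $n$ and $\rho$. So for small $\rho$, any two solutions which remain in the tube approach each other exponentially. Apply this to our solution and its translate by $2\pi$. We conclude that it converges to a $2\pi$-periodic solution of (\ref{ext}). By the same estimate, all multipliers of that solution lie inside the unit circle.

In the time $t$, this is an entrained oscillation of the phases $\theta$ together with the auxiliary phases. The latter do not act on $\theta$, so the monodromy is block triangular. Hence the $\theta$-component is a stable entrained oscillation of the true network. Along it, $\av{|\theta-s\one|^2}=O(1/d)$. This follows from (\ref{l2}), (\ref{w}) and (G3), because the $z_j$ are bounded and $n^{-\nu}\le\kappa$ whenever $B\ne\emptyset$. We have proved:

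\begin{theorem}\label{entr}
Assume (H1)--(H3), and let $R\subset\cH$ be compact. Outside an event of probability tending to $0$, the following hold whenever all row sums of $\widehat C$ lie in $R$.

\noindent (i) The network has a stable entrained oscillation with
$$\sup_t\frac1{n^2}\sum_{i,j}|\theta_i(t)-\theta_j(t)|^2=O(1/d).$$

\noindent (ii) If $R\subset\cH_0$, the solution starting from a prescribed nonrandom state with $\|\theta(0)\|_\infty\le\delta_R$ converges to such an oscillation. Here $\delta_R>0$ does not depend on $n$.
\end{theorem}

If $d/\log n\to\infty$, then $\max_i|r_i-c|\to0$ in probability, so both parts apply w.h.p. Moreover $B=\emptyset$ w.h.p.\ for each $\rho$. By (\ref{sup}), the limit of the solution starting at $0$ then satisfies $\max_{i,j,t}|\theta_i-\theta_j|\to0$ in probability. This confirms the prediction of \cite{kat} in the stable case. In the unstable case, in the same regime, Theorem \ref{pert}(ii) shows that any entrained oscillation sufficiently close to synchrony is unstable.

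For all-to-all Winfree networks with slightly different natural frequencies, locking under an integral condition of the same kind as $c\chi>0$ was proved by Oukil, Kessi and Thieullen \cite{okt}. In Theorem \ref{entr} the network may be sparse, and the differences between the oscillators need not be small.

\section{Connection matrices and the threshold for entrainment}\label{thr}

It remains to find where the row sums lie. In addition to (H1)--(H3) we now assume:

\smallskip
\noindent (H4) $d/\log n\to\gamma\in(0,\infty)$, and the empirical distribution of $(nc_{ij})_{1\le j\le n}$ converges weakly, uniformly in $i$, to a probability measure $\mu$.

\subsection{Large deviations of the row sums}
Define
$$\Lambda(\xi)=\int(e^{\xi x}-1)\,d\mu(x),\qquad I(r)=\sup_{\xi\in\Real}\big(\xi r-\Lambda(\xi)\big),\qquad I(E)=\inf_{r\in E}I(r).$$
The function $I$ is convex, has compact sublevel sets, and vanishes only at $c=\Lambda'(0)$. Hence
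$$0<I(\Real\setminus\cH)\le I(\Real\setminus\cL)\le I(\cN)\le\infty .$$
Since $p\to0$, we have, uniformly in $i$,
$$\frac1d\log\mathbb Ee^{\xi dr_i}=\frac1d\sum_j\log\big(1+p(e^{\xi nc_{ij}}-1)\big)\to\Lambda(\xi).$$
As $\Lambda$ is finite and differentiable on $\Real$, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} applies along any sequence $i=i(n)$. It gives, uniformly in $i$,
$$\limsup_{n\to\infty}\frac{\log\Prob(r_i\in E)}{\log n}\le-\gamma I(E),\qquad
\liminf_{n\to\infty}\frac{\log\Prob(r_i\in O)}{\log n}\ge-\gamma I(O)$$
for closed $E$ and open $O$.

Let $0<a<I(\Real\setminus\cL)$, and let $R\subset\cL$ be a compact neighborhood of $\{I\le a\}$. The expected number of row sums outside $R$ is $o(n^{1-\gamma a})$. The same holds with $\cH$ in place of $\cL$. When $a=1/\gamma$ is allowed, w.h.p.\ there are no such row sums.

Next let $I(\cN)<a<1/\gamma$. Choose an open interval $O$ with compact closure in $\cN$ and $I(O)<a$. The number of row sums in $O$ is a sum of independent indicators, with mean at least $2n^{1-\gamma a}$ for large $n$. So w.h.p.\ it is at least $n^{1-\gamma a}$. Theorems \ref{lock} and \ref{entr} now give:

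\begin{theorem}\label{thresh}
Assume (H1)--(H4), and consider a solution starting as in Theorem \ref{lock}. The following hold w.h.p.

\noindent (i) If $\gamma I(\Real\setminus\cL)>1$, all oscillators are locked.

\noindent (ii) If $\gamma I(\Real\setminus\cH)>1$, the network has a stable entrained oscillation as in Theorem \ref{entr}(i).

\noindent (iii) If $\gamma I(\cN)<1$ and $\varepsilon>0$ is fixed, at least $n^{1-\gamma I(\cN)-\varepsilon}$ oscillators slip, and all but at most $n^{1-\gamma I(\Real\setminus\cL)+\varepsilon}$ are locked.
\end{theorem}

As in \cite{kat}, the nonlinearities and the network enter separately. The sets $\cH,\cL,\cN$ depend only on $S,f,c$, and $I$ depends only on $\mu$.

\subsection{Sharpness of the threshold}
Call the system \textbf{first-harmonic} if $S(\phi,y)=h(\phi)+y$, where $h$ and each $f(\cdot,\psi)$ are linear combinations of $1,\cos\phi,\sin\phi$. This includes Winfree models with a sinusoidal response and any $C^2$ pulse. For such a system (\ref{forced}) is a Riccati equation for $e^{i\phi}$, so $P_r$ induces a M\"obius map of the circle (see \cite{mms}). If $r\in\cL$, then $D(r,\cdot)$ has two zeros modulo $2\pi$ and is not identically zero. The M\"obius map is then hyperbolic, and one of these zeros is a sink. Thus $\cH=\cL$.

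Now let $S,f$ be general, with $S_y>0$ and $0\in\cN$. The second condition says that an uncoupled oscillator does not advance by $2\pi$ in time exactly $T$. Consider the family
$$f_a(\phi,\psi)=f(\phi,\psi)+a\big(1-\cos(\phi-\psi)\big),\qquad a\in\Real .$$
All its members have the same $\tb$ and $\chi$, and satisfy $0\in\cN$. By (\ref{cchi}), $c\ne0$. We take $c>0$; for $c<0$ the argument is the same with $r<0$ and the monotonicity reversed.

For $r>0$, $r\ne c$, the displacement $D_a(r,x)$ is strictly increasing in $a$. It is nondecreasing by comparison. Equality at two values of $a$ would force $\phi=\tb$ modulo $2\pi$ on $[0,T]$. Since $S_y>0$ and $r\ne c$, this would give $f(\theta,\theta)\equiv0$, contrary to $0\in\cN$. So for each compact interval $E\subset(0,\infty)\setminus\{c\}$ with rational endpoints, each of the quantities
\begin{equation}\label{mm}
\max_{r\in E}\min_xD_a(r,x),\qquad\min_{r\in E}\max_xD_a(r,x)
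\end{equation}
vanishes for at most one $a$. Exclude these countably many values.

Let $r_*$ be a finite endpoint of the component of $\cL$ containing $c$. There is at least one, and $r_*>0$, because $0\in\cN$. At $r_*$ either $\min_xD_a$ or $\max_xD_a$ is zero. If a small interval $E$ around $r_*$ missed $\cN$, we would have $\min_xD_a\le0\le\max_xD_a$ on $E$, and one of the quantities (\ref{mm}) would vanish. Hence $r_*\in\overline\cN$.

Since $\mu$ has positive mean, $I$ is finite, and hence continuous, on $(0,\infty)$. So $I(\cN)\le I(r_*)$. By convexity, $I(\Real\setminus\cL)$ is the least of the values $I(r_*)$. We obtain:

\begin{theorem}\label{sharp}
Assume (H1)--(H4).

\noindent (i) Suppose that $S_y>0$ and $0\in\cN$. For all but countably many $a$, the system with coupling $f_a$ has $I(\Real\setminus\cL)=I(\cN)\in(0,\infty)$.

\noindent (ii) Whenever $I(\Real\setminus\cL)=I(\cN)\in(0,\infty)$, the number $\gamma_*=1/I(\cN)$ is a sharp threshold for solutions starting as in Theorem \ref{lock}. W.h.p.\ all oscillators are locked if $\gamma>\gamma_*$, and $n^{1-\gamma/\gamma_*+o(1)}$ of them slip if $\gamma<\gamma_*$.

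\noindent (iii) If in (ii) the system is first-harmonic, then for each $\gamma>\gamma_*$ there is w.h.p.\ a stable entrained oscillation.
\end{theorem}

We do not treat $\gamma=\gamma_*$. For $\gamma<\gamma_*$ we do not exclude entrained oscillations reached from other initial states.

\subsection{Erd\H os--R\'enyi networks}
For $c_{ij}=c/n$, condition (H2) reduces to $c\chi>0$. We have $I(cx)=1-x+x\log x$ for $x\ge0$, and $I(cx)=\infty$ for $x<0$. If $0\in\cN$ then $I(\cN)<I(0)=1$. Slipping then persists strictly above the connectivity threshold $\gamma=1$.

An instance is the example $\theta_i'=\omega-\sin\theta_i\sum_ja_{ij}\cos\theta_j$ studied in \cite{kat}, with $0<c<2\omega$. There $\chi>0$, and $T=2\pi/\sqrt{\omega^2-c^2/4}$ differs from the uncoupled period $2\pi/\omega$.

\subsection{The Kuramoto--Sakaguchi model}
Let $0<\alpha<\pi/2$ and consider
\begin{equation}\label{ks}
\theta_i'=\omega+\frac1{np}\sum_{j=1}^nX_{ij}\sin(\theta_j-\theta_i-\alpha).
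\end{equation}
Passing to a rotating frame, we may assume $\omega>1$. Then $c=1$ and $\chi=T\cos\alpha>0$. For $x=\tb-\phi-\alpha$, equation (\ref{forced}) reads
$$x'=-\sin\alpha-r\sin x .$$
Hence $\cH=\cL=\{|r|>\sin\alpha\}$ and $\cN=\{|r|<\sin\alpha\}$. For $r>\sin\alpha$ the only equilibrium in $[-\pi/2,0]$ is hyperbolic and attracting, and it attracts the initial value $x=-\alpha$. So $(\sin\alpha,\infty)\subset\cH_0$. From Theorems \ref{entr} and \ref{thresh} we obtain:

\begin{theorem}\label{ksthm}
In (\ref{ks}) let $0<\alpha<\pi/2$, let the $X_{ij}$ be independent Bernoulli variables of mean $p$, and let $np/\log n\to\gamma\in(0,\infty]$. Put
$$\gamma_*=\frac1{1-\sin\alpha+\sin\alpha\,\log\sin\alpha}.$$
There is $\delta=\delta(\alpha,\gamma)>0$ such that, for any nonrandom initial states with $\max_{i,j}|\theta_i(0)-\theta_j(0)|\le\delta$, the following hold w.h.p.

\noindent (i) If $\gamma>\gamma_*$, the solution converges to a stable entrained oscillation (in a frame with $\omega>1$).

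\noindent (ii) If $\gamma<\gamma_*$, the number of oscillators which slip is $n^{1-\gamma/\gamma_*+o(1)}$.
\end{theorem}

For example, $\gamma_*\approx6.52$ at $\alpha=\pi/6$, and $\gamma_*\to\infty$ as $\alpha\to\pi/2$. The closest earlier result we know is that of \cite{nnsp}, where frequency synchronization is proved for fixed $p$ and a restricted range of lags. That result concerns undirected graphs and allows a much larger class of initial states. Theorem \ref{ksthm} is local and concerns directed graphs, but it covers every lag in $(0,\pi/2)$ and locates the threshold. As $\alpha\to0$ we have $\gamma_*\to1$. This is the value above which undirected Erd\H os--R\'enyi graphs are known to synchronize globally when there is no lag \cite{abk}.

\begin{thebibliography}{99}

\bibitem{abk} P. Abdalla, A.S. Bandeira, M. Kassabov, V. Souza, S.H. Strogatz \& A. Townsend, \textit{Expander graphs are globally synchronizing}, arXiv:2210.12788.

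\bibitem{bvh} A.S. Bandeira \& R. van Handel, \textit{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab. \textbf{44} (2016), 2479--2506.

\bibitem{bhw} J.J. Bramburger, M. Holzer \& J. Williams, \textit{Persistence of steady-states for dynamical systems on large networks}, arXiv:2402.09276.

\bibitem{dz} A. Dembo \& O. Zeitouni, `Large Deviations Techniques and Applications', 2nd ed., Springer (New York), 1998.

\bibitem{gil} M.I. Gil', `Operator Functions and Localization of Spectra', Lecture Notes in Math. 1830, Springer (Berlin), 2003.

\bibitem{kat} G. Katriel, \textit{Stability of synchronized oscillations in networks of phase-oscillators}, arXiv preprint (2003); Discrete Contin. Dyn. Syst. Ser. B \textbf{5} (2005), 353--364.

\bibitem{ko} T.-W. Ko \& G.B. Ermentrout, \textit{Partially locked states in coupled oscillators due to inhomogeneous coupling}, arXiv:0803.2426.

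\bibitem{mwcc} C. Ma, K. Wang, Y. Chi \& Y. Chen, \textit{Implicit regularization in nonconvex statistical estimation}, Found. Comput. Math. \textbf{20} (2020), 451--632.

\bibitem{mms} S.A. Marvel, R.E. Mirollo \& S.H. Strogatz, \textit{Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action}, Chaos \textbf{19} (2009), 043104.

\bibitem{nnsp} S.V. Nagpal, G.G. Nair, S.H. Strogatz \& F. Parise, \textit{Synchronization in random networks of identical phase oscillators: a graphon approach}, arXiv:2403.13998.

\bibitem{okt} W. Oukil, A. Kessi \& Ph. Thieullen, \textit{Synchronization hypothesis in the Winfree model}, arXiv:1507.06061.

\bibitem{pst} T. Pereira, S. van Strien \& M. Tanzi, \textit{Heterogeneously coupled maps: hub dynamics and emergence across connectivity layers}, arXiv:1704.06163.

\bibitem{zb} Y. Zhong \& N. Boumal, \textit{Near-optimal bounds for phase synchronization}, SIAM J. Optim. \textbf{28} (2018), 989--1016.

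\end{thebibliography}
\end{document}
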